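# A SHARP LOWER BOUND FOR INNER PRODUCTS IN POLYNOMIAL PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Micchelli and Paul showed that one conjugate gradient step with their min–max preconditioner of degree $m$ has the convergence bound of $m+1$ ordinary steps, so that most inner products can be omitted. That comparison uses only an interval $[1,\kappa]$ containing the spectrum. We determine how many inner products must be kept when the comparison is made with a finer bound $k(A)$, the least degree of a residual polynomial of modulus at most $\delta$ within distance $\delta$ of every eigenvalue.

Let $\kappa$ be large, let $\delta\le1/\kappa$, and let $\rho$ lie between a large constant and a small power of $\kappa$. We prove that any method which builds its vectors from the right-hand side, even an adaptive and randomized one, needs in the worst case on the order of $\log(1/\delta)\log^2\kappa/\log\rho$ inner products to reduce the residual by $\delta$ within $\rho k(A)$ multiplications by $A$. The bound holds already for right-hand sides with a component of relative size at least $\delta$ in every eigenspace. For these we attain it, up to a constant factor, by a deterministic adaptive polynomial preconditioner. Arithmetic is exact and scalar work is not counted.

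## 1. Introduction.

We consider the linear system

$$Ax=b, \tag{1.1}$$

where $A$ is a symmetric matrix, of any order, whose spectrum $S$ lies in $[1,\kappa]$. We seek $\hat x$ with

$$\|b-A\hat x\|\le\delta\|b\|,\qquad 0<\delta\le1/\kappa, \tag{1.2}$$

by a method of the following general form.

KRYLOV METHOD. *Given $\kappa$ and $\delta$, start with the vector $b$. Perform the following operations in any order, and finally return one of the vectors obtained.*

a) *Multiply an available vector by $A$.*

b) *Form a linear combination of available vectors.*

c) *Compute the inner product of two available vectors.*

*All choices may be arbitrary Borel functions of the inner products already computed and of random numbers.*

This class contains the conjugate gradient (CG) algorithm with any polynomial preconditioner, fixed or adaptive, as well as inner–outer iterations and Chebyshev iteration.

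In [11, §4], Johnson, Micchelli and Paul found the polynomial preconditioner of least condition number on an interval. They observed that it preserves the CG convergence bound per multiplication by $A$ while dividing the number of inner products by $m+1$. They also cautioned that this bound does not describe the whole behavior of CG. Indeed, CG profits from gaps in the spectrum, and it finds them by means of its inner products. We ask how far the saving can be pushed if this profit is to be retained.

Put $E=S+[-\delta,\delta]$ and

$$k(A)=\min\{\deg R:\ R(0)=1,\ |R|\le\delta\text{ on }E\}. \tag{1.3}$$

Using $R^2$ in the optimality property of CG shows that CG achieves (1.2) within $2k(A)$ steps. Quantities of this kind are the standard measure of the convergence which survives rounding errors. This is because, by Greenbaum's analysis [10], finite precision CG behaves like exact CG on a matrix with eigenvalues in tiny intervals about those of $A$. Depending on $S$, the number $k(A)$ ranges from a constant to about $\sqrt\kappa\log(1/\delta)$.

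Call the system *admissible* if $b\ne0$ and the projection of $b$ on each eigenspace of $A$ has norm at least $\delta\|b\|$. Write

$$L=\log(1/\delta),\qquad \ell=\log\kappa\le L.$$

We prove that, for large $\kappa$ and $\rho_0\le\rho\le\kappa^{c_0}$, where $\rho_0$ and $c_0$ are absolute constants, the number of inner products needed to solve every admissible system within $\rho k(A)$ multiplications is

$$\frac{L\ell^2}{\log\rho} \tag{1.4}$$

up to absolute constant factors. Randomization does not reduce this order.

Several authors have adapted the preconditioner to estimates of the spectrum [1], [8], and preconditioners of high degree are used in [4] expressly to save inner products. The $s$-step methods [5] group inner products together without reducing their number. The lower bounds of [13] and [6] concern multiplications by $A$ and leave inner products free. Closest to our §3 is the work of Musco, Musco and Sidford [12], who showed that $O(L\ell)$ eigenvalues can force a degree of order at least $\kappa^{1/5}$ in problems like (1.3). None of these works bounds the number of inner products from below.

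In §2 we express $k(A)$ by a Green's function, and in §3 we estimate the effect of gaps on that function. In §4 we prove the lower bound. In §5 we show how a short calculation locates the gaps that matter on one scale, and in §6 we combine the scales into a preconditioner which attains (1.4).

Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line, and $\kappa$ exceeds a sufficiently large absolute constant.

## 2. Convergence factors and Green's functions.

We use standard potential theory [14], [15]; see [7] for its role in matrix iterations. The sets $X,Y,Z$ below are nonempty finite unions of nondegenerate closed intervals in $[1/2,\kappa+1]$. Such a set is *thick* if each of its components has length at least $\delta$.

Let $g=g_X$ be the Green's function of $\mathbb C\setminus X$ with pole at infinity, extended by zero to $X$. Let $\omega=\omega_X$ be the equilibrium measure. For a finite positive measure $\sigma$ on $[1/2,\infty)$, of mass $|\sigma|$, write

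$$U_\sigma(z)=\int\log|1-z/\theta|\,d\sigma(\theta).$$

Then $g=g(0)+U_\omega$. When $X$ is an interval, $e^{-g(0)}$ is the convergence factor $\nu$ of [11]. For $x\ge0$ put

$$G(x)=g(-x),\qquad N(x)=xG'(x)=\int\frac{x\,d\omega(\theta)}{x+\theta},\qquad n(x)=\omega([0,x]).$$

Integration by parts gives

$$G(x)=g(0)+\int_0^\infty\frac{x\,n(t)}{t(t+x)}\,dt. \tag{2.1}$$

Clearly $G$ increases and $0\le g(z)\le G(|z|)$. Harnack's inequality in the plane slit along $[1/2,\infty)$ shows that $G(x)/\sqrt{x+1/2}$ is nonincreasing. Hence so is $G(x)/\sqrt x$, and

$$n\le2N\le G,\qquad G(1)\le\sqrt3\,g(0),\qquad G(\kappa+1)\ge1,\qquad g(0)\ge\frac1{2\sqrt\kappa}. \tag{2.2}$$

If $I$ is a component of $X$, then $g_X\le g_I$, and $\omega_X\le\omega_I$ on $I$. Thus, for thick $X$ and every interval $J$,

$$G(\kappa+1)\le CL,\qquad \omega(J)\le C(|J|/\delta)^{1/2}. \tag{2.3}$$

We shall also use the Bernstein–Walsh inequality: if $U_\sigma\le a$ on $X$, then $U_\sigma\le a+|\sigma|g_X$ everywhere. The same holds for $\log|R|$, where $R$ is a polynomial, with $\deg R$ in place of $|\sigma|$.

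The next lemma is a version of the familiar discretization of a potential.

LEMMA 1. *Suppose $\sigma(J)\le\delta^{-3}|J|^{1/2}$ for every interval $J$. There is a polynomial $Q$ of degree at most $|\sigma|$, positive on the real line, such that $|\log Q-U_\sigma|\le CL$ on $[0,\kappa+1]$.*

*Proof.* Let $y=\delta^6$ and $z=x+iy$, where $0\le x\le\kappa+1$. Then

$$0\le U_\sigma(z)-U_\sigma(x)=\int_0^\infty\frac{y^2\,\sigma([x-r,x+r])}{r(r^2+y^2)}\,dr\le C.$$

For each positive integer $j<|\sigma|/2$ choose $\theta_j$ with $\sigma([0,\theta_j])=2j$, and set

$$Q(x)=\prod_j\frac{(x-\theta_j)^2+y^2}{\theta_j^2}.$$

The measure with mass 2 at each $\theta_j$ has a distribution function within 2 of that of $\sigma$. Hence $|\log Q(x)-U_\sigma(z)|$ is at most twice the variation of $\log|1-z/\theta|$ over $\theta\ge1/2$. This function has at most two intervals of monotonicity and lies between $\log(y/|z|)$ and $\log(1+2|z|)$. Its variation is therefore at most $CL$. ∎

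For thick $X$, apply the lemma to $\sigma=(CL/g(0))\omega$ and put $R=Q/Q(0)$. We obtain

$$R(0)=1,\qquad 0<R\le\delta\ \text{ on }X,\qquad \deg R\le CL/g_X(0). \tag{2.4}$$

Together with the Bernstein–Walsh inequality, this gives

$$L/g_E(0)\le k(A)\le CL/g_E(0). \tag{2.5}$$

## 3. The effect of gaps in the spectrum.

We measure the gaps of $X$ by

$$\Delta(X)=\int_1^\kappa\frac{g(t)}{G(t)}\,\frac{dt}t .$$

The following estimate is in the spirit of Benedicks' criterion [3].

LEMMA 2. *We have $\log(\sqrt\kappa\,g(0))\ge c\Delta(X)-C$. If $X\supset[\kappa/2,\kappa]$, then also $\log(\sqrt\kappa\,g(0))\le C\Delta(X)+C$.*

*Proof.* Let $H(x)=G(x)/\sqrt x$. Poisson's formula for the plane slit along $[0,\infty)$ reads

$$H(x)=\frac1\pi\int_0^\infty\frac{g(t)\,dt}{\sqrt t\,(t+x)}.$$

Integrating $-H'/H$ over $[1,\kappa]$, we find

$$\log\frac{H(1)}{H(\kappa)}=\int_0^\infty\frac{g(t)}{G(t)}K(t)\frac{dt}t,\qquad K(t)=\frac1\pi\int_1^\kappa\frac{H(t)}{H(x)}\,\frac{t\,dx}{(t+x)^2}.$$

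The quotient $H(t)/H(x)$ lies between $1$ and $\sqrt{x/t}$. Thus $c\le K\le C$ on $[1,\kappa]$, while $K(t)\le C\sqrt t$ for $t<1$ and $K(t)\le C\kappa/t$ for $t>\kappa$.

Finally, $H(1)/H(\kappa)=\sqrt\kappa\,G(1)/G(\kappa)$. Here $G(1)$ is comparable to $g(0)$ and $G(\kappa)\ge c$. If $X\supset[\kappa/2,\kappa]$, then $G(\kappa)\le C$. ∎

To estimate $\Delta$ we use the difference

$$V_y(x)=g(x+iy)-g(x)=\frac12\int\log\Big(1+\frac{y^2}{(x-\theta)^2}\Big)d\omega(\theta)\ge0 .$$

The kernel here, including the factor $\frac12$, has integral $\pi y$ with respect to $x$. By Harnack's inequality, $g(x+iy)$ and $g(x'+iy)$ are comparable when $|x-x'|\le y$, and $g(x+ix)$ is comparable to $G(x)$ for $x>0$. Moreover $g(x+iy)/y$ is nonincreasing in $y$. Hence

$$\int\frac{y^2\,d\omega(\theta)}{y^2+(x-\theta)^2}\le g(x+iy),\qquad g(x+iy)\ge c\,\frac yx\,G(x)\quad(0<y\le x). \tag{3.1}$$

LEMMA 3. *Let $1\le u\le\kappa/2$ and $L\le p\le3L^2$. If $X\cap[u,2u]$ is covered by at most $p$ intervals of length $3\delta$, then*

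$$\int_u^{2u}\frac{g(t)}{G(t)}\frac{dt}t\ge\frac{cL}p.$$

*Proof.* Let $\eta$ be a small absolute constant. Divide $[u,2u]$ into $\lceil p/(\eta L)\rceil$ blocks of equal length $r$. For large $\kappa$ we have $\log(r/3\delta)\ge L/2$. Each covering interval meets at most two blocks, so at least half of the blocks meet at most $4\eta L$ covering intervals. Let $J$ be such a block, let $x_J$ be its midpoint, and put $\Gamma=g(x_J+ir)$.

If a covering interval $I$ contains a point $x\in X\cap J$, then

$$C\Gamma\ge g(x+ir)=V_r(x)\ge\omega(I)L/2.$$

Therefore $\omega(J)\le C\eta\Gamma$.

Now let $x$ range over the middle third of $J$ and put $y=\eta r$. Then $g(x+iy)\ge c\eta\Gamma$. By (3.1), the points $\theta\notin J$ contribute at most $C\eta^2\Gamma$ to $V_y(x)$. The points $\theta\in J$ contribute on average at most $3\pi\eta\,\omega(J)\le C\eta^2\Gamma$.

Once $\eta$ is fixed small enough, the mean of $g(x)=g(x+iy)-V_y(x)$ over the middle third is at least $c\Gamma$. By (3.1) this is at least $c(L/p)G(u)$. Summing over these blocks proves the lemma. ∎

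We note a consequence for the problem of [12]. Suppose $A$ has at most $KL\ell$ distinct eigenvalues, with $K\ge1$ fixed. For large $\kappa$, Lemma 3 applies with $p=CKL$ to half of the octaves $[2^j,2^{j+1}]\subset[1,\kappa]$. Lemma 2 and (2.5) then give $k(A)\le CL\kappa^{1/2-c/K}$. Thus the exponent of $\kappa$ stays below $1/2$ for such matrices.

For the opposite estimate, let $\kappa$ be a power of two and let $p$ be an integer with $4L\le p\le L^2$. Divide each octave of $[1,\kappa]$ into $p$ equal *cells*, making $s=p\log_2\kappa$ cells in all. Call the initial subinterval of length $\delta$ of a cell its *head*.

LEMMA 4. *Suppose $Z$ contains $[1,2]$, $[\kappa/2,\kappa]$ and every head. Suppose also that $Z$ occupies at least a fraction $\vartheta$ of each cell, with at most $\varepsilon s$ exceptions. Then*

$$\Delta(Z)\le C\Big(\varepsilon+\frac1{\vartheta L}\Big)\frac{L\ell}p .$$

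*Proof.* We first show that the maximum $\mu$ of $g/G$ on $[1,\kappa]$ is at most $CL/p$. We may suppose that it is attained at $x\in[2,\kappa/2]$. Put $r=Lx/p\le x/4$.

The interval $[x-r,x+r]$ contains between $cL$ and $CL$ heads, spaced at least $cr/L$ apart. For any $\theta$, the mean of $\log(1+r^2/(t-\theta)^2)$ over $t$ in these heads is at most

$$\frac CL\Big(\log\frac r\delta+\sum_{1\le j\le CL}\log(1+CL/j)\Big)\le C.$$

If $|x-\theta|\ge2r$, this mean is at most $Cr^2/(x-\theta)^2$. In all cases it is therefore at most $C\log(1+r^2/(x-\theta)^2)$. Since $g(t+ir)=V_r(t)$ on the heads, Harnack's inequality gives $g(x+ir)\le CV_r(x)$. That is,

$$g(x)\le(1-2\eta)\,g(x+ir)$$

for an absolute constant $\eta\in(0,1/2)$.

Represent $g(x+ir)$ by its Poisson integral over the real line. For $|t-x|\le\eta x$ we have $g(t)\le(1+\eta)\mu G(x)$. For other $t$, the Poisson kernel at $x+ir$ is at most $Cr/x$ times the kernel at $x+ix$. It follows that

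$$\mu\le(1-2\eta)\big((1+\eta)\mu+Cr/x\big),$$

and so $\mu\le CL/p$. The exceptional cells therefore contribute at most $C\varepsilon L\ell/p$ to $\Delta(Z)$.

Now let $J$ be a nonexceptional cell in an octave $[u,2u]$, and let $y=u/p$ be its length. Comparing $t\in J$ with the points of $Z\cap J$ by Harnack's inequality, we obtain

$$g(t)\le g(t+iy)\le\frac C{\vartheta y}\int_JV_y .$$

The integral over $[u,2u]$ of the kernel of $V_y$ is at most $Cyu/(u+\theta)$. Hence $\int_u^{2u}V_y\le CyN(u)\le CyG(u)$. The nonexceptional cells of each octave thus contribute at most $C/(\vartheta p)$ to $\Delta(Z)$. ∎

## 4. A lower bound for the number of inner products.

We shall place one eigenvalue at random in each cell. An exact inner product is a real number, so a count of bits cannot show that these eigenvalues remain hidden. We show instead that any sequence of answers could have been produced by a small subset of them. The argument combines a vertex argument as in [2] with the idea of sample compression [9].

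LEMMA 5. *For each $\varepsilon\in(0,1)$ there is a $\vartheta>0$ with the following property. Let $\lambda_1,\dots,\lambda_s,w_1,\dots,w_s$ be independent, where $\lambda_i$ has law $\pi_i$ and $w_i$ is uniform on $[1,2]$. Suppose a deterministic Borel procedure chooses real functions $f_1,\dots,f_\tau$ adaptively, receives the answers*

$$y_j=\sum_iw_if_j(\lambda_i),$$

*and then names a Borel set $Z$. Suppose $2\tau+1\le\varepsilon s/4$. Let $\mathcal B$ be the event that $Z$ contains every $\lambda_i$, although $\pi_i(Z)<\vartheta$ for more than $\varepsilon s$ indices $i$. Then $\mathcal B$ has probability at most $e^{-s}$.*

*Proof.* Put $\eta=\varepsilon/4$ and first fix the $\lambda_i$. We may assume that the procedure is defined for all real answers. An answer vector $y$ determines the matrix $W=(f_j(\lambda_i))$. Say that $I\subset\{1,\dots,s\}$ *explains* $y$ if the columns indexed by $I$ span the column space of $W$, and $Wv=y$ has a solution supported on $I$ with $\|v\|^2\le4s/\eta$.

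Every $y$ arising from $w\in[1,2]^s$ is explained by some $I$ with $|I|\le2\eta s$. To see this, take a vertex $v$ of the nonempty polytope

$$0\le v_i\le2/\eta,\qquad Wv=y,\qquad \sum v_i=\sum w_i .$$

At most $\tau+1$ of its coordinates lie strictly between their bounds, and at most $\eta s$ equal $2/\eta$. Also $\|v\|^2\le(2/\eta)\sum v_i\le4s/\eta$. We obtain $I$ by adjoining at most $\tau$ spanning columns to the support of $v$.

Let $P_I$ be the law of the answers when the $w_i$, $i\in I$, are independent standard normal variables and the other $w_i$ are zero. Let $P$ be this law for the full index set. Under $P$, the conditional law of $y_j$ given the earlier answers is normal. Its standard deviation $\sigma_j$ is the distance of row $j$ of $W$ from the span of the earlier rows. By Gram–Schmidt orthogonalization, the product of the nondegenerate conditional densities is

$$e^{-\|v^*\|^2/2}\prod_{\sigma_j>0}(2\pi\sigma_j^2)^{-1/2},$$

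where $v^*$ is the solution of $Wv=y$ of least norm. The same formula holds for $P_I$ with the rows restricted to $I$, which cannot increase any $\sigma_j$.

If $I$ explains $y$, the restricted and unrestricted rows satisfy the same linear relations. The degenerate steps, and the answers forced at those steps, then agree under the two laws. Consequently

$$P\le e^{2s/\eta}P_I\quad\text{on the set of answer vectors explained by }I.$$

The uniform law on $[1,2]^s$ is at most $e^{3s}$ times the standard normal law. Averaging over the $\lambda_i$, we obtain

$$\Pr(\mathcal B)\le e^{3s+2s/\eta}\sum_{|I|\le2\eta s}\mathbb E_\lambda P_I(\mathcal B).$$

Under $P_I$, the set $Z$ is independent of the $\lambda_i$ with $i\notin I$. For $\mathcal B$ to occur, more than $2\eta s$ of these indices must have $\pi_i(Z)<\vartheta$, and all the corresponding $\lambda_i$ must fall in $Z$. Hence

$$\Pr(\mathcal B)\le\big(2e^{3+2/\eta}\vartheta^{2\eta}\big)^s,$$

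which is at most $e^{-s}$ for small $\vartheta$. ∎

THEOREM 1. *There are positive absolute constants $\kappa_0,\rho_0,c_0,c_1$ such that the following holds. Let $\kappa\ge\kappa_0$, $0<\delta\le1/\kappa$ and $\rho_0\le\rho\le\kappa^{c_0}$, and put*

$$\tau=c_1L\ell^2/\log\rho .$$

*For every Krylov method, deterministic or randomized, there is an admissible system on which the probability of achieving* (1.2) *with at most $\tau$ inner products and at most $\rho k(A)$ multiplications by $A$ is at most $e^{-\tau}$.*

*Proof.* By decreasing $\kappa$ and adjusting the constants, we may assume that $\kappa$ is a power of two. Use the cells of §3 with

$$p=\lfloor c_*L\ell/\log\rho\rfloor,$$

where $c_*\le1$ is fixed below. For small $c_0$ and large $\rho_0$ we have $4L\le p\le L^2$. Put $T=\lceil L\kappa^{2/3}\rceil$. By (2.2) and (2.5), we may also assume that $\rho k(A)+1\le T$ for every $A$.

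We define a random system with diagonal $A$, in which each entry of $b$ is the square root of a weight. In each of the intervals $[1,2]$, $[\kappa/2,\kappa]$ and the $s$ heads, place eigenvalues of weight 1 at the $T+1$ Chebyshev nodes of that interval. In addition, place one uniformly distributed eigenvalue in each cell, with weight uniform on $[1,2]$. All choices are independent. For large $\kappa$,

$$\|b\|^2\le(s+2)(T+1)+2s\le\frac1{2\delta},$$

so the system is admissible.

In every octave except the first two and the last two, $E$ is covered by $3p$ intervals of length $3\delta$. Lemmas 2 and 3 give

$$\log(\sqrt\kappa\,g_E(0))\ge c_2L\ell/p-C, \tag{4.1}$$

with $c_2$ independent of $c_*$.

Fix the random numbers of the method, and halt it if it attempts more than $\tau$ inner products or $T-1$ multiplications. Each of its vectors is a polynomial in $A$ applied to $b$. After the known contribution of the fixed eigenvalues is subtracted, each inner product is thus an answer of the kind in Lemma 5. The final residual is $R(A)b$, where $R(0)=1$, $\deg R\le T$, and $R$ depends only on the answers. If there is no output, take $R=1$. Let $Z$ be the set $\{x\in[1,\kappa]:R(x)^2\le\delta\}$.

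Suppose the method succeeds within the stated budgets. Then the sum of $R^2$ over all the eigenvalues is at most $\delta^2\|b\|^2\le\delta/2$. By discrete orthogonality of the Chebyshev polynomials, the maximum of $R^2$ on an interval is at most twice its sum over the $T+1$ Chebyshev nodes. Hence $Z$ contains the two end intervals, all the heads and all the random eigenvalues.

Suppose further that the event $\mathcal B$ of Lemma 5 does not occur. After removing any isolated points of $Z$, we can apply Lemmas 2 and 4. Fix $\varepsilon$ small, which fixes $\vartheta$, and take $\kappa_0$ so large that $1/(\vartheta L)\le\varepsilon$. Then

$$\log(\sqrt\kappa\,g_Z(0))\le\tfrac12c_2L\ell/p+C. \tag{4.2}$$

The Bernstein–Walsh inequality gives $\deg R\ge L/(2g_Z(0))$. With $c_*=\min(1,c_2/4)$, it follows from (2.5), (4.1) and (4.2) that

$$\frac{\deg R}{k(A)}\ge c\,\frac{g_E(0)}{g_Z(0)}\ge c\exp\Big(\frac{c_2L\ell}{2p}\Big)\ge c\rho^2 .$$

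For large $\rho_0$ this contradicts $\deg R\le\rho k(A)+1$.

Success therefore implies $\mathcal B$. For small $c_1$ we have $2\tau+1\le\varepsilon s/4$, so success has probability at most $e^{-s}\le e^{-\tau}$. This remains true after averaging over the random numbers of the method, and hence it holds for at least one fixed system. ∎

## 5. Locating the gaps.

To attain the bound of Theorem 1 we must enclose $E$ in a set whose Green's function at zero is not much smaller than that of $E$. We begin with two comparison lemmas.

LEMMA 6. *If $Y\subset X$, then $G_X/G_Y$ is nondecreasing on $[0,\infty)$. In particular, $N_Y/G_Y\le N_X/G_X$.*

*Proof.* Otherwise, since $g_X\le g_Y$, there are $x_1<x_2$ and $0<a<1$ such that $f=g_X-ag_Y$ is positive at $-x_1$ and negative at $-x_2$. The function $f$ is harmonic off $X$, is nonpositive on $X$, and tends to $+\infty$ at infinity.

By the maximum principle, the component of $\{f>0\}$ containing $-x_1$ is unbounded. It therefore contains a simple arc from $-x_1$ to a point $-x_3<-x_2$. By symmetry and openness we may take the arc in the open upper half-plane, apart from its ends. The arc and its reflection enclose $-x_2$ and no point of $X$. Thus $f(-x_2)>0$, a contradiction. ∎

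Let $h\ge0$ be bounded, nondecreasing and Lipschitz, and let $\sigma=d(hn)$. Integrating $\log|1-x/t|$ by parts against $d[(h-h(x))n]$ gives, for $x>0$,

$$U_\sigma(x)=h(x)\big(g(x)-g(0)\big)-\int_0^\infty\frac{h(t)-h(x)}{t-x}\,\frac{x\,n(t)}t\,dt. \tag{5.1}$$

The last integrand is nonnegative. This enables us to fill in shallow gaps at a small cost.

LEMMA 7. *Let $0<\gamma\le1/10$ and $1\le u\le\kappa+1$. If $g_Y(x)\le\gamma G_Y(\max(x,u))$ for all $x\in X$, then*

$$G_Y(x)\le(4\kappa)^\gamma G_X(x)+5\gamma G_Y(u),\qquad x\ge0 .$$

*Proof.* We omit the subscript $Y$. Let $h(t)=(t/u)^\gamma$ on $[u,4\kappa]$, extended continuously by constants. Then $\sigma=d(hn)$ has mass at most $(4\kappa)^\gamma$.

If $x\in X$ and $x\le9u$, then $1\le h(x)\le4/3$ and $g(x)\le3\gamma G(u)$. So (5.1) gives $U_\sigma(x)\le4\gamma G(u)-g(0)$.

If $x\in X$ and $x>9u$, we claim that

$$\frac{h(t)-h(x)}{t-x}\ge\frac{\gamma h(x)}{t+x},\qquad t>0.$$

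For $u\le t\le4\kappa$ this follows from concavity. For $t<u$ it follows from $1-9^{-\gamma}\ge\gamma$, and for $t>4\kappa$ from $(4\kappa/x)^\gamma-1\ge\gamma$. By (5.1) and (2.1),

$$U_\sigma(x)\le h(x)\big(g(x)-\gamma G(x)-(1-\gamma)g(0)\big)\le-(1-\gamma)g(0).$$

Thus $U_\sigma\le5\gamma G(u)-g(0)$ on all of $X$. Since $h\ge1$, we also have $U_\sigma(-x)\ge G(x)-g(0)$ for $x\ge0$. The Bernstein–Walsh inequality completes the proof. ∎

We now describe the basic calculation. Let $\Lambda\subset[1,\kappa]$ be a finite union of closed intervals and points which contains $S$, and let $X=\Lambda+[-\delta,\delta]$. Given a scale $1\le u\le\kappa+1$ and a parameter $1\le B\le1/\delta$, put

$$\beta=64u,\qquad h(t)=(1-\beta/t)_+,\qquad \sigma=h\,d\omega_X+10\,d(hn_X),$$

$$d=\frac B{G_X(\beta)},\qquad D=\int\min(1,\beta/\theta)\,d\omega_X=\beta\int_\beta^\infty\frac{n_X(t)}{t^2}\,dt,\qquad M=\lceil9dD\rceil+3 .$$

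Note that $N_X(\beta)\le D\le\min(1,G_X(\beta))$. Let $F$ be the polynomial of Lemma 1 for the measure $10d\cdot\sigma$. The hypothesis of that lemma follows from (2.3) and $d\le2B\sqrt\kappa$.

SIEVE. *Compute $z=F(A)b$ and the moments $(z,A^jz)$, $0\le j\le2M$. Obtain $\Lambda'$ from $\Lambda$ by deleting every $x<2u$ for which some real polynomial $P$ of degree at most $M$ satisfies*

$$\|P(A)z\|<\delta\,|F(x)P(x)|\,\|b\|. \tag{5.2}$$

This is a test on the Christoffel function of the spectral measure of $z$, that is, on the diagonal of the kernel which appears in the proof of [11, Theorem 4]. For an admissible system no eigenvalue is deleted. The condition for deletion is open and semialgebraic, so $\Lambda'$ is again a finite union of closed intervals and points.

Since $\deg F\le110d$, the sieve takes at most $C(d+1)$ multiplications by $A$. It takes at most $C(\min(d,B)+1)$ inner products.

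LEMMA 8. *There is an absolute constant $C_0\ge1$ with the following property. Let $X'=\Lambda'+[-\delta,\delta]$. For every thick $Y$ with $E\subset Y\subset X$,*

$$g_Y\le\frac{C_0L}B\,G_Y(u)\quad\text{on }X'\cap[0,u].$$

*Proof.* Write a given point of $X'\cap[0,u]$ as $x'=x+\zeta$, with $x\in\Lambda'$ and $|\zeta|\le\delta$. Then $x<2u=\beta/32$. We construct a polynomial $P$ which would have deleted $x$ if $g_Y(x')$ were too large. Write $G$ for the number $G_X(\beta)$.

First we estimate $U_\sigma(\lambda)$ for $\lambda\in X$, $\lambda\ge\beta$. Since $U_{\omega_X}(\lambda)\le0$,

$$U_{h\omega_X}(\lambda)\le\int(h(\theta)-h(\lambda))\log|1-\lambda/\theta|\,d\omega_X .$$

Put $\theta'=\max(\theta,\beta)$ and $\xi=\theta'/\lambda$. The integrand is nonpositive if $\xi\ge1$. If $\xi<1$, it is at most

$$-\frac\beta{\theta'}(1-\xi)\log\frac{1-\xi}\xi\le\frac\beta{\theta'}(1+\log\xi).$$

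Since $n_X(t)\le G\sqrt{t/\beta}$ for $t\ge\beta$, integration by parts gives $\int(\beta/\theta')\log(\theta'/\beta)\,d\omega_X\le4G$. Therefore

$$U_{h\omega_X}(\lambda)\le\min\{D,\ D+4G-D\log(\lambda/\beta)\}.$$

Next, split the integral in (5.1) at $\beta$ and use (2.1). This gives

$$U_{d(hn_X)}(\lambda)\le-D-h(\lambda)\Big(g_X(0)+\int_0^\beta\frac{n_X(t)}t\,dt\Big)\le-D-h(\lambda)(G-D).$$

Combining the two estimates, we have on $X$

$$U_\sigma(\lambda)\le\begin{cases}-9D,&\beta\le\lambda\le2\beta,\\ -4D-G-D\log(\lambda/\beta),&\lambda\ge2\beta.\end{cases} \tag{5.3}$$

We now move the maximum of this potential to $x$. Set

$$\alpha=-xU_\sigma'(x),\qquad \varphi(\lambda)=U_\sigma(\lambda)-U_\sigma(x)+\alpha\log(\lambda/x).$$

The measure $\sigma$ is carried by $[\beta,\infty)$. Hence $\varphi$ is concave on $(0,\beta)$, and $\varphi(x)=\varphi'(x)=0$. Since $\int(\beta/\theta)\,d\sigma\le11D$, we have

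$$0\le-U_\sigma(x)\le\alpha\le12Dx/\beta\le3D/8,\qquad \alpha\big(1+\log(\beta/x)\big)\le2D .$$

With (5.3), this yields

$$\varphi\le0\ \text{ on }X,\qquad \varphi(\lambda)\le-G-\tfrac12D\log(\lambda/\beta)\quad(\lambda\in X,\ \lambda\ge2\beta). \tag{5.4}$$

Next we replace $g_Y$ by a potential of small mass which agrees with it at $x'$. Put

$$a=\int_{\theta>3\beta}\frac{3\beta}\theta\,d\omega_Y,\qquad \chi(t)=a\log\Big(1-\frac t{3\beta}\Big)-\int_{\theta>3\beta}\log\Big(1-\frac t\theta\Big)d\omega_Y .$$

For $0\le t<3\beta<\theta$ we have $(3\beta-t)/(\theta-t)\le3\beta/\theta<1$. Differentiation then shows that $\chi$ is nonincreasing and concave on $[0,3\beta)$. Put $\alpha'=-x'\chi'(x')$, so that $0\le-\chi(x')\le\alpha'\le ax'/(2\beta)$. Define

$$v(t)=g_Y(0)+\int_{\theta\le3\beta}\log\Big|1-\frac t\theta\Big|\,d\omega_Y+a\log\Big|1-\frac t{3\beta}\Big|+\alpha'\log\frac t{x'}-\chi(x').$$

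By concavity, $v\le g_Y$ on $(0,3\beta]$, with equality at $x'$.

For $t>3\beta\ge\theta$ we have $\log|1-t/\theta|\le\log(t/\beta)+\log(1+\beta/\theta)$. Also $n_Y(3\beta)+a\le4N_Y(\beta)$ and $x'\le\beta/64$. These facts give

$$v(t)\le G_Y(\beta)+\tfrac92N_Y(\beta)\log(t/\beta),\qquad t>3\beta. \tag{5.5}$$

Let $d'=B/G_Y(\beta)\le d$. Then $d'G_Y(\beta)=dG$, and Lemma 6 gives $d'N_Y(\beta)\le dD$. Consider

$$\Psi(\lambda)=10d\,\varphi(\lambda)+d'v(\lambda+\zeta).$$

If $\lambda\in S$, then $\lambda+\zeta\in Y$. When $\lambda+\zeta\le3\beta$, both terms of $\Psi(\lambda)$ are therefore nonpositive. When $\lambda+\zeta>3\beta$, (5.5) bounds the second term by $dG+5dD\log(\lambda/\beta)$, and (5.4) shows that the sum is nonpositive. Thus

$$\Psi\le0\ \text{ on }S,\qquad \Psi(x)=d'g_Y(x').$$

Finally, let $Q$ be the polynomial of Lemma 1 for the restriction of $d'\omega_Y$ to $[0,3\beta]$. Let $P$ be a constant multiple of

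$$Q(\lambda+\zeta)\Big(1-\frac{\lambda+\zeta}{3\beta}\Big)^{\lceil d'a\rceil}(\lambda+\zeta)^{\lceil d'\alpha'\rceil}\lambda^{\lceil10d\alpha\rceil}.$$

Its degree is at most $5d'N_Y(\beta)+4dD+3\le M$. Rounding the three exponents upward multiplies the modulus by at most $C\kappa^3$ on $S$, and by at least $c$ at $x$. With a suitable constant multiple we therefore have

$$\log|FP|\le CL\ \text{ on }S,\qquad \log|F(x)P(x)|\ge d'g_Y(x')-CL .$$

Since $x$ was not deleted, $\delta|F(x)P(x)|\le\max_S|FP|$. Hence $d'g_Y(x')\le CL$. The lemma follows because $G_Y(\beta)\le8G_Y(u)$. ∎

## 6. An optimal adaptive preconditioner.

Given $\rho$, put

$$\gamma=\frac{\log\rho}{2\ell},\qquad B=\frac{2C_0L}\gamma .$$

For $e^2\le\rho\le\kappa^{1/5}$ and large $\kappa$, we have $1/\ell\le\gamma\le1/10$ and $20L\le B\le1/\delta$. Below, $X_i=\Lambda_i+[-\delta,\delta]$ and $G_i=G_{X_i}$.

ALGORITHM. *Run* CG *for at most $\lceil2B\rceil$ steps, and terminate as soon as* (1.2) *holds. Failing this, set $\Lambda_0=[1,\kappa]$ and $u_0=\kappa+1$, and perform the following steps for $i=0,1,2,\dots$.*

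a) *Apply the sieve to $\Lambda_i$ at scale $u_i$, obtaining $\Lambda_{i+1}$.*

b) *If $G_{i+1}(0)\ge(L/B)\,G_{i+1}(u_i)$, take $R$ from* (2.4) *for $X_{i+1}$. Write $1-R(\lambda)=\lambda\,p_*(\lambda)$, return $\hat x=p_*(A)b$, and terminate.*

c) *Otherwise define $u_{i+1}$ by $G_{i+1}(u_{i+1})=\frac12G_{i+1}(u_i)$.*

In step (c), the inequality $G_{i+1}(1)\le\sqrt3\,G_{i+1}(0)$ shows that $u_{i+1}$ exists and lies in $(1,u_i)$. In step (b), $p_*(A)$ is a positive definite polynomial preconditioner, and the spectrum of $p_*(A)A$ lies in $[1-\delta,1]$.

THEOREM 2. *There are absolute constants $\kappa_0,\rho_0,C$ such that the following holds for $\kappa\ge\kappa_0$, $0<\delta\le1/\kappa$ and $\rho_0\le\rho\le\kappa^{1/5}$. On every admissible system the algorithm achieves* (1.2) *with at most $\rho k(A)$ multiplications by $A$ and at most $CL\ell^2/\log\rho$ inner products. It uses at most $C\rho k(A)$ other vector operations and stores a bounded number of vectors.*

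*Proof.* The initial CG run takes at most $2k(A)$ multiplications and $CB$ inner products. If it does not achieve (1.2), then $k(A)>B$, which we now assume. Since $S\subset\Lambda_i$ for all $i$, any vector returned in step (b) satisfies (1.2).

Put $d_i=B/G_i(u_i)$. By (2.3), $d_i\ge c$. Hence step (a) of stage $i$ costs at most $Cd_i$ multiplications and $C\min(d_i,B)$ inner products. If the algorithm terminates at stage $i$, then

$$\deg R\le\frac{CL}{G_{i+1}(0)}\le\frac{CB}{G_{i+1}(u_i)}\le Cd_i .$$

Also $d_0\le B<k(A)$. It remains to estimate $d_i$ for the stages $i\ge1$ which are executed.

We claim that, for such $i$ and every thick $Y$ with $E\subset Y\subset X_i$,

$$g_Y(x)\le\gamma\,G_Y(\max(x,u_i)),\qquad x\in X_i. \tag{6.1}$$

Let $j$ be the largest index less than $i$ with $x\le u_j$. Lemma 8 gives $g_Y(x)\le\frac12\gamma G_Y(u_j)$. Lemma 6 and step (c) give $G_Y(u_j)\le2G_Y(u_{j+1})$. Since $u_{j+1}\le\max(x,u_i)$, the claim follows.

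First take $Y=X_{i+1}$ in (6.1). The set $X_i\setminus X_{i+1}$ lies in $[0,4u_i]$, so $g_Y\le2\gamma G_{i+1}(u_i)$ on all of $X_i$. The Bernstein–Walsh inequality gives $(1-2\gamma)G_{i+1}(u_i)\le G_i(u_i)$. If stage $i+1$ is executed, it follows that

$$d_{i+1}\ge2(1-2\gamma)d_i\ge\tfrac32d_i. \tag{6.2}$$

On the other hand, the algorithm did not terminate at stage $i-1$, and so

$$G_i(0)<(2L/B)\,G_i(u_i)\le\gamma G_i(u_i). \tag{6.3}$$

By (2.2), this implies $d_i\le4L\sqrt\kappa\le B\sqrt\kappa$. In view of (6.2), the algorithm terminates, and the total number of inner products is at most

$$CB+C\sum_i\min(d_i,B)\le CB\ell\le CL\ell^2/\log\rho .$$

Now take $Y=E$ in (6.1) and apply Lemma 7, writing $H=(4\kappa)^\gamma$. At $x=u_i$ the lemma gives $G_E(u_i)\le2HG_i(u_i)$. At $x=0$, together with (6.3), it then gives

$$g_E(0)\le HG_i(0)+10\gamma HG_i(u_i)\le11\gamma HG_i(u_i).$$

By (2.5), therefore,

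$$d_i\le\frac{11\gamma BH}{g_E(0)}\le C\kappa^\gamma k(A)=C\sqrt\rho\;k(A).$$

By (6.2), the total number of multiplications is at most $C\sqrt\rho\,k(A)$. This is at most $\rho k(A)$ when $\rho_0$ is large.

The polynomials $F$ and $R$ are products of real quadratic factors. These can be applied in succession, with $\hat x$ updated along with the residual. The moments in the sieve require only two consecutive vectors $A^jz$ at a time. This proves the last assertion. ∎

## 7. Summary.

For large $\kappa$, $\delta\le1/\kappa$ and admissible systems, we have obtained the following results on Krylov methods.

i) To stay within a sufficiently large constant multiple of $k(A)$ multiplications, on the order of $\log(1/\delta)\log^2\kappa$ inner products are necessary and sufficient.

ii) Allowing $\rho k(A)$ multiplications, for $\rho_0\le\rho\le\kappa^{c_0}$, divides this number only by a factor of order $\log\rho$. In particular, a method with fewer than $c\log(1/\delta)\log\kappa$ inner products loses a fixed power of $\kappa$ on some system.

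iii) The lower bound applies to every choice of polynomial preconditioners, adaptive or random. It holds even if only an exponentially small probability of success is required.

iv) The bound is attained deterministically, with storage for a bounded number of vectors.

These statements count individual inner products rather than synchronization points, and the lower bound does not cover methods which introduce vectors from outside the Krylov space of $b$. The algorithm of §6 serves to show that Theorem 1 is sharp. Its constants are large, and we make no claim about its behavior in floating point arithmetic.
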